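\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amssymb,amsmath}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}
\newcommand{\Ack}{\textsc{Ackermann}}
\newcommand{\ev}[1]{\mathsf{#1}}

\begin{document}
\begin{frontmatter}

\title{Realizability of High-Level Specifications in Hierarchical Supervisory Control under Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Hierarchical supervisory control under partial observation provides conditions under which a supervisor may be designed on an abstraction of the plant. We ask the converse question: which high-level languages are abstractions of low-level closed loops? We consider finite plants, one deterministic supervisor, and prefix-closed regular specifications. We show that the problem is $\Sigma^1_1$-complete, even for plants satisfying the observer property, local control consistency, and both local and modified observation consistency. We then settle the two special cases known from the literature. If all observable events are high-level, the problem is \TwoExp-complete. If all high-level events are observable, it is $\Sigma^0_1$-complete. If, in addition, the plant has no cycle of low-level events, it becomes decidable and \Ack-complete. In this last case, finite-state supervisors suffice, but their size has no primitive recursive bound.
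\end{abstract}

\end{frontmatter}

\section{Introduction}
  In hierarchical control of discrete-event systems, a supervisor acts on a detailed plant, while its user sees only an abstraction. Accordingly, \cite{ZW90} judge a low-level supervisor by the high-level image of its closed loop, and the control consistency of \cite{WW96} requires these images to be exactly the closed loops of the abstraction. For natural projections and complete observation, this is guaranteed by the observer property of \cite{WW96} together with local control consistency (LCC) of \cite{SB11}.

  For partial observation, \cite{B11} added observation consistency (OC) and local observation consistency (LOC). \cite{KM20,KM23} strengthened OC to modified observation consistency (MOC) in order to preserve supremal normal sublanguages. They also showed that MOC holds in two special cases: if all observable events are high-level ($\Sigma_o\subseteq\Sigma_{hi}$), and if all high-level events are observable ($\Sigma_{hi}\subseteq\Sigma_o$). Recently, \cite{M26} proved that OC and MOC are undecidable, and that they are \textsc{PSpace}-complete if every cycle of the plant contains an observable high-level event.

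  Given a plant $G$, an abstraction $Q$, and a high-level specification $K$, this theory aims at the closed loop $K\|L(G)$, which contains \emph{every} low-level execution of every string of $K$. The user, however, sees exactly $K$ as soon as the closed loop stays within $K\|L(G)$ and contains \emph{some} execution of every string of $K$. We therefore call $K$ \emph{realizable} if $Q(L(S/G))=K$ for a low-level supervisor $S$, and we ask whether realizability can be decided. In particular, do the above conditions reduce it to a test on the abstraction?

  They do if all controllable events, or all high-level events, are observable (Proposition~\ref{normal}). In this paper, we show that in general they do not, and that no algorithmic test exists. For prefix-closed regular specifications, realizability is complete for the following classes (Theorems~\ref{general}, \ref{first}, and~\ref{second}). Here a plant is divergence-free if it has no cycle of low-level events.
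  \begin{center}
  \begin{tabular}{lcc}
    \hline
    Alphabets & Divergence-free plants & All plants\\
    \hline
    $\Sigma_o\subseteq\Sigma_{hi}$ & \TwoExp & \TwoExp\\
    $\Sigma_{hi}\subseteq\Sigma_o$ & \Ack & $\Sigma^0_1$\\
    arbitrary & $\Pi^0_1$ & $\Sigma^1_1$\\
    \hline
  \end{tabular}
  \end{center}
  The \TwoExp{} and $\Sigma^1_1$ lower bounds hold for plants that satisfy the observer property, LCC, LOC, and MOC. Thus, whereas \cite{M26} show that the conditions cannot be verified, our problem is undecidable even when they are known to hold. The lower bounds of the second row hold under all these conditions except LCC. We further determine what kind of supervisor is needed: depending on the row, finite-state supervisors suffice, computable supervisors suffice, or neither do (Section~\ref{memory}).

  The results contrast with those for related centralized problems. Achieving a given low-level language is decidable in polynomial time \citep{LW88,Ts89}, and the problem remains decidable for a low-level range of languages \citep{YL17}. \cite{Ov97} treats specifications over a subalphabet in failure semantics. \cite{In94} and \cite{K05} allow the supervisor to be nondeterministic, which restores closure under union. Our supervisor is deterministic, but it can imitate nondeterminism by reacting to low-level events that the user does not see. The difficulty is to decide whether the plant supplies enough of them.

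  The classical undecidability results of \cite{Tr04} and \cite{Th05} need several supervisors. Requirements that some execution must remain possible also occur in opacity control \citep{D10} and in knowledge-based synthesis. The closest result we know of is that of \cite{MW05}, who use lossy counter machines to show that synthesis from general knowledge specifications is undecidable for hierarchically informed agents. To our knowledge, the decidability of realizability has not been studied.

  The hardness proofs for the two special cases are given in the appendix.

\section{Preliminaries and Definitions}
  We use the standard notions of supervisory control, including controllability, observability, and normality; see \cite{CL08}. The prefix closure of a language $M$ is denoted by $\overline{M}$.

  A \emph{plant} is a deterministic finite automaton (DFA) $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. All its states are reachable and marked, and $L=L(G)$ is its language. The alphabet is partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_u$. It contains the set $\Sigma_o$ of observable events and the set $\Sigma_{hi}$ of high-level events. Events outside $\Sigma_{hi}$ are \emph{low-level}, and events outside $\Sigma_o\cup\Sigma_{hi}$ are \emph{hidden}. The natural projections to $\Sigma_o^*$ and $\Sigma_{hi}^*$ are denoted by $P$ and $Q$, respectively. We apply them to strings over any subalphabet. The plant is \emph{divergence-free} if each of its cycles contains a high-level event.

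  A \emph{decision} is a set $\gamma$ with $\Sigma_u\subseteq\gamma\subseteq\Sigma$. A \emph{supervisor} $S$ assigns a decision to every string of $\Sigma_o^*$. The \emph{closed loop} $L(S/G)$ is the least language that contains $\eps$ and that contains $se$ whenever it contains $s$, $se\in L$, and $e\in S(P(s))$. The supervisor is \emph{finite-state} if it is computed by a finite Moore automaton.

  For plants with all states marked, the conditions of hierarchical control read as follows, where $u$ and $u'$ range over strings of low-level events.
  \begin{itemize}
    \item \emph{Observer property:} if $s\in L$, $e\in\Sigma_{hi}$, and $Q(s)e\in Q(L)$, then $sue\in L$ for some $u$.
    \item \emph{LCC:} if $e\in\Sigma_{hi}\cap\Sigma_u$ and $sue\in L$, then $su'e\in L$ for some $u'\in\Sigma_u^*$.
    \item \emph{LOC:} if $s,s'\in L$, $P(s)=P(s')$, $e\in\Sigma_{hi}\cap\Sigma_c$, and $Q(s)e,Q(s')e\in Q(L)$, then $sue,s'u'e\in L$ for some $u,u'$ with $P(u)=P(u')$.
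    \item \emph{MOC:} if $s\in L$, $t'\in Q(L)$, and $P(Q(s))=P(t')$, then some $s'\in L$ satisfies $P(s')=P(s)$ and $Q(s')=t'$.
  \end{itemize}
  We call a plant \emph{consistent} if it satisfies all four conditions. Recall from \cite{KM20} that MOC implies OC, and that MOC holds if $\Sigma_o\subseteq\Sigma_{hi}$ or $\Sigma_{hi}\subseteq\Sigma_o$.

  The class $\Sigma^0_1$ consists of the recursively enumerable problems, and $\Pi^0_1$ of their complements. The class $\Sigma^1_1$ consists of the problems defined by an existential quantifier over functions followed by an arithmetical condition. A $\Sigma^1_1$-complete problem is not arithmetical. The class \Ack{} consists of the problems solvable in time $F(p(n))$, where $F$ is the Ackermann function and $p$ is primitive recursive. Its complete problems, under primitive recursive reductions, are decidable but not primitive recursive \citep{Sz16}.

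\section{Realizability in Hierarchical Control}
  A \emph{specification} is a nonempty prefix-closed language $K\subseteq Q(L)$. It is generated by a DFA with state set $Y$, partial transition function $\eta$, and initial state $y_0$. A supervisor $S$ is \emph{safe} if $Q(L(S/G))\subseteq K$, and it \emph{realizes} $K$ if $Q(L(S/G))=K$.

  \begin{prob}[Realizability]
    Given a plant $G$, the alphabets $\Sigma_c$, $\Sigma_o$, and $\Sigma_{hi}$, and a specification $K$, decide whether some supervisor realizes $K$.
    \hfill$\diamond$
  \end{prob}

  Suppose that $K$ is controllable and observable wrt $Q(L)$, so that a high-level supervisor $S_{hi}$ achieves it. Then $S(u)=S_{hi}(Q(u))\cup(\Sigma\setminus\Sigma_{hi})$ has the closed loop $K\|L$, and hence realizes $K$. In two situations, the known conditions give the converse. The argument for normality is that of \cite{KM20}.

  \begin{prop}\label{normal}
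    Let $G$ be consistent, and let $\Sigma_c\subseteq\Sigma_o$ or $\Sigma_{hi}\subseteq\Sigma_o$. Then $K$ is realizable if and only if it is controllable and normal wrt $Q(L)$.
  \end{prop}
  \begin{pf}
    Normality implies observability, and so the condition is sufficient. Conversely, let $S$ realize $K$, and let $s\in L(S/G)$. If $e$ is uncontrollable and $Q(s)e\in Q(L)$, the observer property and LCC give a string $u$ of uncontrollable low-level events with $sue\in L$. Then $sue\in L(S/G)$, and hence $K$ is controllable.

    If $\Sigma_{hi}\subseteq\Sigma_o$, normality is trivial. If $\Sigma_c\subseteq\Sigma_o$, then $L(S/G)$ is normal wrt $L$. For $t'\in Q(L)$ with $P(t')=P(Q(s))$, the string $s'$ provided by MOC therefore belongs to $L(S/G)$, and $t'\in K$.
  \hfill$\qed$\end{pf}

  Without the assumption on the alphabets, a realizable specification need not even be observable.

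  \begin{exmp}
    Let $L=\{a,b,c\}^*$ with $\Sigma_o=\{a\}$ and $\Sigma_{hi}=\Sigma_c=\{b,c\}$. The plant is consistent. A high-level supervisor observes nothing, and achieves only $\{\eps\}$, $b^*$, $c^*$, or $\{b,c\}^*$. The low-level supervisor that disables $c$ before the first $a$, and disables $b$ after it, realizes $b^*c^*$.
    \hfill$\diamond$
  \end{exmp}

\section{Arbitrary Abstractions}
  We now show that consistency does not help in general. In the reduction, the decisions of the supervisor describe a tiling, and every high-level string states one constraint on it. The low-level executions of that string are the ways to satisfy the constraint.

  \begin{thm}\label{general}
    Realizability is $\Sigma^1_1$-complete, even for consistent plants with all events controllable and no hidden events. For divergence-free plants, it is $\Pi^0_1$-complete.
  \end{thm}
  \begin{pf}
    The equality $Q(L(S/G))=K$ is arithmetical in $S$, which gives membership in $\Sigma^1_1$. If $G$ is divergence-free, then $|s|<(|Q(s)|+1)|X|$ for all $s\in L$. Whether $Q(L(S/G))$ and $K$ agree up to length $n$ then depends only on the values of $S$ on strings shorter than $(n+1)|X|$. The existence of such an $S$ is thus decidable for each $n$. By K\"onig's lemma, $K$ is realizable if and only if such an $S$ exists for every $n$, which is a $\Pi^0_1$ condition.

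    For hardness, let $T=\{1,\dots,r\}$ with $r\ge2$, and let $R_1,R_2\subseteq T\times T$. A \emph{tiling} is a map $\varphi\colon\N^2\to T$ such that $\varphi(i+1,j)\in R_1(\varphi(i,j))$ and $\varphi(i,j+1)\in R_2(\varphi(i,j))$ for all $i,j$. It is \emph{recurrent} if $\varphi(0,j)=1$ for infinitely many $j$. The existence of a tiling is $\Pi^0_1$-complete \citep{Be66}, and that of a recurrent tiling is $\Sigma^1_1$-complete \citep{Ha86}.

    Let $\Sigma=\Sigma_c=\Sigma_o\cup\Sigma_{hi}$, where $\Sigma_o=\{a_1,a_2,\#,\rho\}$ and
    \[
      \Sigma_{hi}=\{b_1,b_2,z,\ev{def},\ev{rec}\}\cup\{\ev{hor}_k,\ev{ver}_k\mid k\in T\}.
    \]
    Write $C_i=(b_ia_i)^*$, and $\#^J=\{\#^k\mid k\in J\}$ for $J\subseteq T$. Let $W$ be the union, over $k\in T$, of the languages
    \begin{align*}
      &\ev{def}\,C_1C_2\,\#^T, && \ev{rec}\,C_2\,a_2^*\,\#,\\
      &\ev{hor}_k\,C_1C_2\,\#^{T\setminus\{k\}}, && \ev{hor}_k\,C_1a_1C_2\,\#^{R_1(k)},\\
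      &\ev{ver}_k\,C_1C_2\,\#^{T\setminus\{k\}}, && \ev{ver}_k\,C_1C_2a_2\,\#^{R_2(k)}.
    \end{align*}
    Every $w\in W$ has an observation of the form $a_1^ia_2^j\#^k$ with $k\in T$. The language $Z=Q(W)$ consists of the strings $\ev{def}\,b_1^ib_2^j$, $\ev{hor}_k\,b_1^ib_2^j$, $\ev{ver}_k\,b_1^ib_2^j$, and $\ev{rec}\,b_2^j$. We define the prefix-closed regular languages
    \begin{align*}
      L_0&=\overline{Wz\#^Tz}, & L_1&=L_0\cup\Sigma_{hi}^*\{a_1,a_2,\#\}^*,\\
      L&=L_1\cup L_1\rho\Sigma^*, & K&=Zz\cup(\Sigma_{hi}\setminus\{z\})^*.
    \end{align*}
    The plant is consistent. Indeed, $L\rho\Sigma^*\subseteq L$ gives the observer property and LOC with $u=u'=\rho$. LCC is vacuous, and MOC holds with $s'=t'P(s)$.

    Let $\varphi$ be a recurrent tiling. Let $S$ enable $z$ exactly at the observations $a_1^ia_2^j\#^{\varphi(i,j)}$, never enable $\rho$, and always enable the other events. Since $z\notin S(\eps)$, every closed-loop string containing $z$ belongs to $L_0$. It contains only one $z$, because $z$ is not enabled at both $u$ and $u\#^l$ for any $u$ and $l\ge1$. Hence $S$ is safe, and it generates all of $(\Sigma_{hi}\setminus\{z\})^*$.

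    Moreover, every $t\in Z$ equals $Q(w)$ for some $w\in W$ with $z\in S(P(w))$. For $\ev{def}$ this is immediate, and for $\ev{rec}$ it follows from recurrence. For $t=\ev{hor}_k\,b_1^ib_2^j$ or $t=\ev{ver}_k\,b_1^ib_2^j$, we take $w$ from the left column if $\varphi(i,j)\neq k$, and from the right column otherwise. Thus $S$ realizes $K$.

    Conversely, let $S$ realize $K$. We say that $(i,j)$ \emph{carries} $k$ if $wz\in L(S/G)$ for some $w\in W$ with $P(w)=a_1^ia_2^j\#^k$. Suppose that $(i,j)$ carries both $k$ and $l>k$, with witnesses $w$ and $w'$. Since $w'z\in L(S/G)$, the event $\#$ is enabled at $a_1^ia_2^j\#^n$ for all $n<l$, and $z$ is enabled at $a_1^ia_2^j\#^l$. Then $wz\#^{l-k}z\in L(S/G)$, which contradicts safety. Hence every pair carries at most one tile.

    For every $t\in Z$, there is $sz\in L(S/G)$ with $Q(s)=t$. If $sz\notin L_0$, then $sz$ belongs to $\Sigma_{hi}^*$ or to $L_1\rho\Sigma^*$, and so $szz\in L$. As $z$ is unobservable, $szz\in L(S/G)$, which contradicts safety. Therefore $sz\in L_0$, that is, $s\in W$.

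    For $t=\ev{def}\,b_1^ib_2^j$, this shows that $(i,j)$ carries a unique tile $\varphi(i,j)$. For $t=\ev{hor}_k\,b_1^ib_2^j$ with $k=\varphi(i,j)$, uniqueness excludes the left column, and so $\varphi(i+1,j)\in R_1(k)$. In the same way, $\varphi(i,j+1)\in R_2(k)$. Finally, $t=\ev{rec}\,b_2^j$ gives $\varphi(0,j')=1$ for some $j'\ge j$. Thus $\varphi$ is a recurrent tiling.

    For the divergence-free case, omit the strings starting with $\ev{rec}$ from $W$, and take the plant $L_0$ with the specification $\overline{Zz}$. The factors of $L_0$ consisting of low-level events now have bounded length, and so the plant is divergence-free. By the same argument, the specification is realizable if and only if a tiling exists.
  \hfill$\qed$\end{pf}

\section{Two Special Cases}
  We now assume that $\Sigma_o$ and $\Sigma_{hi}$ are comparable. The two cases share two constructions.

  The first construction is the usual state estimate. For $E\subseteq X$, a decision $\gamma$, and $e\in\Sigma_o\cup\Sigma_{hi}$, let $E\cdot(\gamma,e)$ be the set of states $\delta(x,ve)$ where $x\in E$, $ve\in\gamma^*$, and $v$ consists of hidden events. For a supervisor $S$ and $w\in(\Sigma_o\cup\Sigma_{hi})^*$, we put
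  \[
    E_S(\eps)=\{x_0\},\qquad E_S(we)=E_S(w)\cdot(S(P(w)),e).
  \]
  By induction, $E_S(w)\ne\emptyset$ if and only if $w$ arises from a string of $L(S/G)$ by erasing the hidden events.

  The second construction forces the supervisor to choose. A \emph{choice plant} has the high-level alphabet $\Gamma\cup\{f\}$, where all these events are uncontrollable and $f\notin\Gamma$ is observable. Its specification is $\Gamma^*$, and it has the following structure.
  \begin{itemize}
    \item There is a state $\top$ with self-loops under $\Gamma$, and a state $\bot$ with self-loops under $\Gamma\cup\{f\}$. The event $f$ occurs only at $\bot$.
    \item Every state other than $\bot$ has a transition to $\bot$ under an event $h$.
    \item Some states $x$ are \emph{choice states}, each with a finite set of \emph{options}. For every option $o$ of $x$, an event $h_o$ leads from $x$ to a state $(x,o)$ that has no other incoming transition. For every other option $o'$ of $x$, the event $h_{o'}$ leads from $(x,o)$ to $\bot$.
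  \end{itemize}
  The events $h$ and $h_o$ are hidden, and they are the only controllable events. No other transitions enter $\bot$. To define a choice plant, we list only its remaining transitions. We say that a supervisor \emph{selects} $o$ if it enables $h_o$.

  \begin{lem}\label{choice}
    A choice plant satisfies the observer property and LOC. Under a safe supervisor, $\bot$ is never reached, and whenever a choice state is reached, at most one of its options is selected. Conversely, a supervisor is safe if it never enables $h$ and selects at most one option at each observation.
  \end{lem}
  \begin{pf}
    From every state, a hidden string leads to $\bot$, where all high-level events are possible. This gives the first claim. Since $f$ is uncontrollable, a supervisor is safe if and only if $\bot$ is not reached. The rest follows because $\bot$ is entered exactly by $h$ and by the hidden strings $h_oh_{o'}$, where $o\ne o'$ are options of the current choice state.
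  \hfill$\qed$\end{pf}

\subsection{All Observable Events Are High-Level}
  If $\Sigma_o\subseteq\Sigma_{hi}$, all executions of a high-level string receive the same decisions, and two subset constructions solve the problem.

  \begin{thm}\label{first}
    For $\Sigma_o\subseteq\Sigma_{hi}$, realizability is \TwoExp-complete, even for consistent divergence-free plants. In this case, every realizable specification is realized by a finite-state supervisor.
  \end{thm}
  \begin{pf}
    Complete the DFA for $K$ by a dead state $y_\dagger$. Call a pair $(E,y)$ \emph{correct} if $E=\emptyset$ holds exactly when $y=y_\dagger$. Then $S$ realizes $K$ if and only if $(E_S(t),\eta(y_0,t))$ is correct for all $t\in\Sigma_{hi}^*$.

    Consider the following game on sets of pairs, starting from $\{(\{x_0\},y_0)\}$. The controller picks a decision $\gamma$. The current set is then closed under the maps
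    \[
      (E,y)\mapsto(E\cdot(\gamma,e),\eta(y,e))
    \]
    for $e\in\Sigma_{hi}\setminus\Sigma_o$. The controller loses if the closure contains an incorrect pair. Otherwise, the opponent picks $e\in\Sigma_o$, and the game continues from the image of the closure under the map for $e$.

    Strategies of the controller are supervisors. Under $S$, the closure obtained after the opponent has played $u$ consists of the pairs $(E_S(t),\eta(y_0,t))$ with $P(t)=u$. Hence $S$ wins if and only if it realizes $K$. This is a safety game of doubly exponential size. It can be solved in time polynomial in that size, and positional strategies suffice. Hardness is shown in Appendix~\ref{appfirst}.
  \hfill$\qed$\end{pf}

\subsection{All High-Level Events Are Observable}
  Now let $\Sigma_{hi}\subseteq\Sigma_o$, and put $A=\Sigma_o\setminus\Sigma_{hi}$. One high-level string may have many observations, and the supervisor may use different observations to provide different continuations. Therefore, we have to count the observations leading to each state estimate.

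  \begin{thm}\label{second}
    For $\Sigma_{hi}\subseteq\Sigma_o$, realizability is $\Sigma^0_1$-complete. For divergence-free plants with $\Sigma_{hi}\subseteq\Sigma_o$, it is \Ack-complete. Both lower bounds hold for plants satisfying the observer property, LOC, and MOC.
  \end{thm}

  By Proposition~\ref{normal}, LCC cannot be added to this list.

  We first describe the safe supervisors, as in \cite{YL17}. A \emph{position} is a pair $p=(E,y)$ with $\emptyset\ne E\subseteq X$ and $y\in Y$. An event $e\in\Sigma_o$ is \emph{feasible} at $(p,\gamma)$ if $E\cdot(\gamma,e)\neq\emptyset$. In that case, we put
  \[
    p\cdot(\gamma,e)=\bigl(E\cdot(\gamma,e),\eta(y,Q(e))\bigr),
  \]
  provided that the second component is defined. Let $V$ be the largest set of positions such that every $p\in V$ has a decision $\gamma$ for which $p\cdot(\gamma,e)$ is defined and belongs to $V$ for all feasible $e$. Such decisions are \emph{admissible} at $p$. The set $V$ is computable as a greatest fixed point.

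  The position of an observation $u\in P(L(S/G))$ is the pair $(E_S(u),\eta(y_0,Q(u)))$. If $S$ is safe, the set of these positions has the closure property defining $V$. Consequently, $S$ is safe if and only if $p_0=(\{x_0\},y_0)\in V$ and $S$ issues an admissible decision at every $u\in P(L(S/G))$. We assume that $p_0\in V$, since otherwise $K$ is not realizable.

  A \emph{population} is a map $m\colon V\to\N\cup\{\omega\}$. Populations are ordered componentwise. A \emph{plan} for $m$ is a possibly infinite forest with the following properties.
  \begin{itemize}
    \item Every node is labeled by a position and a decision admissible at that position.
    \item For every $p\in V$, exactly $m(p)$ roots have position $p$.
    \item A node labeled $(p,\gamma)$ has one child for every feasible $a\in A$, with position $p\cdot(\gamma,a)$, and no other children.
  \end{itemize}
  For $c\in\Sigma_{hi}$, a node labeled $(p,\gamma)$ is a \emph{$(c,p')$-exit} if $c$ is feasible and $p\cdot(\gamma,c)=p'$. The \emph{$c$-yield} of the plan is the population that assigns to $p'$ the number of $(c,p')$-exits.

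  \begin{lem}\label{plans}
    Given populations $m$ and $m_c$, for $c\in\Sigma_{hi}$, it is decidable whether some plan for $m$ has $c$-yield at least $m_c$ for every $c$. If so, there is a computable such plan.
  \end{lem}
  \begin{pf}
    Represent a plan as a labeling of the complete tree $(V\cup A)^*$. The $i$th root with position $p$ is the node $p^i$, its descendants are nodes $p^iv$ with $v\in A^*$, and all unused nodes are blank. The set of roots is regular and the other requirements on a plan are local, so plans for $m$ are definable in monadic second-order logic. This logic can also express that a set of nodes has at least $n$ elements. It can express that a set is infinite, namely, that every node of some infinite path has a descendant in the set. By \cite{Ra69,Ra72}, satisfiability is decidable, and a satisfiable formula is satisfied by a regular labeling.
  \hfill$\qed$\end{pf}

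  \begin{defn}
    A \emph{certificate} is a finite set $I$ of pairs $(y,m)$, where $y\in Y$ and $m$ is a nonzero population, such that:
    \begin{enumerate}
      \item $I$ contains $\iota_0=(y_0,m_0)$, where $m_0$ is $1$ at $p_0$ and $0$ elsewhere;
      \item for every $(y,m)\in I$, there is a plan for $m$ such that, whenever $\eta(y,c)$ is defined, the $c$-yield is at least $m_c$ for some $(\eta(y,c),m_c)\in I$.
    \end{enumerate}
  \end{defn}

  We write $(y,m)\le(y',m')$ if $y=y'$ and $m\le m'$. By Dickson's lemma, which also holds over $\N\cup\{\omega\}$, this is a well-quasi-order. Our use of it follows a familiar pattern for monotone games, see, e.g., \cite{De10}.

  \begin{lem}\label{cert}
    The specification $K$ is realizable if and only if a certificate exists. In that case, $K$ is realized by a computable supervisor, and by a finite-state supervisor if $G$ is divergence-free.
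  \end{lem}
  \begin{pf}
    Let $S$ realize $K$. For $t\in K$, let $U_t$ be the set of observations $u\in P(L(S/G))$ that satisfy $Q(u)=t$ and do not end with an event of $A$. This set is nonempty. Let $m_t(p)$ be the number of its elements with position $p$, and put $\pi_t=(\eta(y_0,t),m_t)$. The observations in $U_tA^*\cap P(L(S/G))$, labeled by their positions and decisions, form a plan for $m_t$. For $tc\in K$, the $c$-yield of this plan is $m_{tc}$.

    Let $I$ consist of the minimal elements of $\{\pi_t\mid t\in K\}$. Then $I$ is finite, and every $\pi_t$ lies above an element of $I$. The pair $\pi_\eps=\iota_0$ is minimal, because no $m_t$ is zero. Hence $I$ is a certificate.

    Conversely, let $I$ be a certificate. For every $\iota=(y,m)\in I$, fix successors $\iota\cdot c=(\eta(y,c),m_c)$ and a plan $F_\iota$ as in~(2). By Lemma~\ref{plans}, we may take $F_\iota$ computable. List the $(c,p)$-exits of $F_\iota$ in length-lexicographic order. Match the $i$th of them with the $i$th root of $F_{\iota\cdot c}$ with position $p$, if that root exists. Since the $c$-yield is at least $m_c$, every root of $F_{\iota\cdot c}$ is matched.

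    The supervisor starts at the root of $F_{\iota_0}$ and always issues the decision of its current node. On an event of $A$, it moves to the corresponding child. On a high-level event, it moves to the matched root. If there is no such root, it keeps track of the position only, and from then on uses a fixed admissible decision for each position. This supervisor is computable and safe.

    By induction on $t\in K$, every node of $F_{\iota_0\cdot t}$ is reached by some $u\in P(L(S/G))$ with $Q(u)=t$. Indeed, all nodes of a plan are reached from its roots by events of $A$, and all roots of the next plan are reached from exits. Since the plans are nonempty, $S$ realizes $K$.

    If $G$ is divergence-free, every tree of a plan has depth less than $|X|$. The populations $m_t$ are then finite, and so are all plans of the certificate obtained from them. The resulting supervisor is finite-state.
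  \hfill$\qed$\end{pf}

  We can now prove Theorem~\ref{second}.

  \begin{pf}
    By Lemma~\ref{plans}, it is decidable whether a given finite set is a certificate. Membership in $\Sigma^0_1$ follows from Lemma~\ref{cert}.

    Let $G$ be divergence-free. A tree of a plan has at most $B=(|A|+2)^{|X|}$ nodes. For a realizing supervisor, the entries of $m_t$ therefore sum to at most $B^{|t|}$. A sequence is \emph{bad} if none of its elements is less than or equal to a later one. By \cite{F11}, see also \cite{Sz16}, there is a primitive recursive function $p$ such that every bad sequence $v_0,v_1,\dots$ in $\N^d$, with the entries of $v_i$ at most $B^i$, has length at most $\ell=F(p(d+B))$. We encode the states of $Y$ by unit vectors and apply this bound with $d=|V|+|Y|$.

    Let $I'$ consist of the pairs $\pi_t$ for which the sequence of pairs along the prefixes of $t$ is bad. For such a string $t$ and for $tc\in K$, either $\pi_{tc}\in I'$, or $\pi_{tc}$ lies above the pair of a prefix of $t$, which belongs to $I'$. Hence $I'$ is a certificate with all entries at most $B^\ell$. An exhaustive search for such a certificate and its plans takes time elementary in $\ell$ and in the size of the input. Since $d$ and $B$ are at most exponential, the problem belongs to \Ack.

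    The lower bounds are shown in Appendix~\ref{appsecond}.
  \hfill$\qed$\end{pf}

\section{Memory of Supervisors}\label{memory}
  Divergence-freeness cannot be dropped from the last claim of Lemma~\ref{cert}.

  \begin{exmp}
    Consider the choice plant with $\Gamma=\{c_0,c_1\}\subseteq\Sigma_o$ and two observable low-level events $a$ and $a'$. The initial state has a self-loop under $a$ and a transition under $a'$ to a choice state $x$ with options $0$ and $1$. From $(x,o)$, the event $c_o$ leads back to $x$. A supervisor realizes $\Gamma^*$ by producing the $n$th string of $\Gamma^*$ after observing $a^na'$. For a safe finite-state supervisor, the state reached after $a'$ determines the whole continuation. With $N$ states, it produces at most $N$ high-level strings of each length, and so it does not realize $\Gamma^*$.
    \hfill$\diamond$
  \end{exmp}

  \begin{cor}\label{mem}
    \begin{enumerate}
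      \item There is a consistent plant with a realizable specification that no computable supervisor realizes.
      \item For realizable instances with a divergence-free plant and $\Sigma_{hi}\subseteq\Sigma_o$, the size of a smallest realizing supervisor has no primitive recursive bound in the size of the instance.
      \item The existence of a realizing finite-state supervisor is $\Sigma^0_1$-complete, even for $\Sigma_{hi}\subseteq\Sigma_o$.
    \end{enumerate}
  \end{cor}
  \begin{pf}
    Realizability by a computable supervisor is an arithmetical property, and so (1) follows from Theorem~\ref{general}. Whether a given finite-state supervisor realizes $K$ is an equality of regular languages, which can be tested in exponential time. A primitive recursive bound in (2) would thus give a primitive recursive algorithm, contrary to Theorem~\ref{second}. The same test gives membership in (3). Hardness is shown at the end of Appendix~\ref{appsecond}.
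  \hfill$\qed$\end{pf}

\section{Conclusion}
  Under partial observation, low-level supervisors can produce high-level behaviors that no supervisor of the abstraction produces, even if all the standard consistency conditions hold. We have determined the complexity of recognizing these behaviors for prefix-closed regular specifications, in general and for comparable alphabets. The lower bounds carry over to nonblocking control, of which plants with all states marked are a special case. We do not know whether the upper bounds of Theorem~\ref{second} carry over as well.

\appendix
\section{Proofs}

\subsection{Hardness proof of Theorem~\ref{first}}\label{appfirst}
  We use the following game. In every round, Eve picks $\lambda$ from a finite set $\Lambda$, and then Adam picks $\beta\in\{0,1\}$. A play is thus a sequence over $\Omega=\Lambda\times\{0,1\}$. We are given complete DFAs $D_1,\dots,D_k$, $k\ge1$, over $\Omega\cup\Theta$, where $\Theta$ is disjoint from $\Omega$. A \emph{refutation} is a string accepted by all of them. Eve wins if no finite prefix of the play is the projection of a refutation to $\Omega^*$.

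  We first show that deciding whether Eve has a winning strategy is \TwoExp-hard. By \cite{CKS81}, every problem in \TwoExp{} is decided by an always halting alternating Turing machine with binary branching that uses $N$ cells, where $N$ is exponential in the length of the input. Eve writes consecutive configurations, one cell per round, and attaches a bit to each cell. The next transition is given by her bit or by Adam's bit in the round of the head cell, according to whether the state is existential or universal. Halting configurations are repeated.

  A finite play is \emph{faulty} if it contains the rejecting state, a wrong cell of the initial configuration, or a cell that does not follow from the at most three rounds around the same place in the preceding configuration. The machine accepts if and only if Eve can avoid faulty plays. To recognize faulty plays, a nondeterministic automaton counts rounds modulo $N$, guesses the place of the fault, and stores this place together with the expected cell. Its states are bit strings of polynomial length, and a Boolean circuit of polynomial size verifies its transitions. We may assume that it has one initial state and that one bit indicates acceptance.

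  As in \cite{Ko77}, its accepting runs can be described by an intersection of DFAs. Let $\Theta$ be binary, and encode a run on $e_1\cdots e_n$ as $\alpha_0e_1\alpha_1\cdots e_n\alpha_n$. The blocks $\alpha_i\in\Theta^*$ have a fixed polynomial length. The block $\alpha_i$ lists the $i$th state and, for $i\ge1$, the values of all gates of the circuit for the $i$th transition. For each gate, one DFA of polynomial size checks its value against its at most two inputs in every factor $\alpha_{i-1}e_i\alpha_i$. One more DFA checks the format, the initial state, the output gates, and the final acceptance bit. The projections of refutations are then exactly the faulty plays.

  Given a game, we construct a choice plant with $\Gamma=\Omega\cup\Theta\cup\{!\}$ and $\Sigma_o=\Omega\cup\{!,f\}$. From the initial state, a hidden uncontrollable event $g_j$ leads to the initial state of $D_j$, for $j=1,\dots,k$. Every state $x$ of $D_j$ is a choice state with the options $\Lambda$ and with the following transitions.
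  \begin{itemize}
    \item From $x$, the events of $\Theta$ act as in $D_j$.
    \item From $x$, the event $!$ leads to $\top$ if $x$ is not accepting, and is undefined otherwise.
    \item From $(x,\lambda)$, the event $(\lambda,\beta)$ leads to the corresponding successor of $x$ in $D_j$, and every event $(\lambda',\beta)$ with $\lambda'\neq\lambda$ leads to $\top$.
  \end{itemize}
  The plant is divergence-free. We write $D_j(t)$ for the state of $D_j$ after reading $t$.

  Let $\sigma$ be a winning strategy of Eve. Let $S$ select $\sigma(w)$ at every play $w$ compatible with $\sigma$, and let it enable no other controllable events. By Lemma~\ref{choice}, $S$ is safe. For $t\in\Gamma^*$, let $t'$ be the longest prefix of $t$ in $(\Omega\cup\Theta)^*$ such that $P(t')$ is compatible with $\sigma$. Along $t'$, the closed loop reaches $D_j(t')$ for every $j$. If $t'\ne t$, the next event of $t$ is either a move deviating from $\sigma$ or the event $!$. In the first case, it leads to $\top$. In the second case, it leads to $\top$ for some $j$, because $t'$ is not a refutation. Hence $t\in Q(L(S/G))$, and $S$ realizes $\Gamma^*$.

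  Conversely, let $S$ realize $\Gamma^*$. We define a strategy $\sigma$ by induction, keeping the following invariant for compatible plays $w$. For every $t\in(\Omega\cup\Theta)^*$ with $P(t)=w$, the closed-loop strings with projection $t$ reach all the states $D_j(t)$. Apart from them, they reach only states $(D_j(t),\lambda)$ and, if $t=\eps$, the initial state. The invariant holds for $w=\eps$. If it holds for $w$, then $S$ selects an option at $w$, because $w\Omega\subseteq\Gamma^*$. By Lemma~\ref{choice}, this option is unique, and we take it as $\sigma(w)$. The invariant then holds for $w(\sigma(w),\beta)$. For every $t$ as in the invariant, $t\,!\in\Gamma^*$ implies that some $D_j$ rejects $t$. Hence $\sigma$ is winning.

  It remains to make the plant consistent. Add an unobservable high-level event $b$ and two states $x_b$ and $x_f$. Let $b$ lead from every old state other than $\bot$ to $x_b$, and let it be a self-loop at $\bot$. Let $f$ lead from $x_b$ to $x_f$, and let $h$ lead from both new states to $\bot$. Declare all high-level events controllable, and take the specification $K'=\Gamma^*\{\eps,b,bf\}$. The new plant is divergence-free. It satisfies the observer property and LOC as in Lemma~\ref{choice}, LCC vacuously, and MOC because $\Sigma_o\subseteq\Sigma_{hi}$.

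  The supervisor constructed above from a winning strategy realizes $K'$ if it always enables all high-level events. Conversely, let $S'$ realize $K'$, and let $w\in(\Gamma\cap\Sigma_o)^*$. Since $w\Gamma\cup\{wbf\}\subseteq K'$, and since all strings with projection $w$ or $wb$ have the observation $w$, we get $\Gamma\cup\{f\}\subseteq S'(w)$. Thus, on observations without $f$, $S'$ acts as a supervisor of the original plant. Its closed loop there consists of the $b$-free strings of its closed loop in the new plant, none of which contains $f$. The projection of these strings is $\Gamma^*$, and hence Eve has a winning strategy.

\subsection{Hardness proof of Theorem~\ref{second}}\label{appsecond}
  A \emph{reset machine} has finitely many control states, an initial control state $q_0$, counters $1,\dots,d$ over $\N$, and a finite set $\Delta$ of transitions $(q,op,q')$. The operation $op$ is an increment $\ev{inc}_i$, a decrement $\ev{dec}_i$, which requires counter $i$ to be positive, or a reset to zero $\ev{res}_i$. We use two problems.
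  \begin{itemize}
    \item[(a)] Is there an infinite run from $(q_0,(0,\dots,0))$?
    \item[(b)] Is there an infinite run from $(q_0,(n,0,\dots,0))$ for some $n\in\N$?
  \end{itemize}
  Problem (a) is the complement of termination, and is \Ack-hard \citep{Sn10,Sz16}. Problem (b) is $\Sigma^0_1$-hard by the budget technique of \cite{Ma03}, which we now recall.

  Take a deterministic Minsky machine with counters $2$ and $3$, initially zero. A \emph{move} $i\to j$ is $\ev{dec}_i$ followed by $\ev{inc}_j$. Precede every instruction by the move $1\to4$. Simulate an increment of counter $i$ by $1\to i$, a decrement by $i\to1$, and the zero branch of a test by $\ev{res}_i$. From the halting state, for $i=2,3,4$ in turn, perform any number of moves $i\to1$ followed by $\ev{res}_i$, and then restart.

  If the Minsky machine halts in $N$ steps, then $n=2N$ admits a periodic infinite run. Conversely, consider an infinite run. The sum of the counters, measured between moves, never grows. Hence, from some point on, only empty counters are reset. Every simulation phase is finite because counter $4$ grows during it, and the loops after halting are finite as well. Thus the machine restarts infinitely often, and a sufficiently late phase is a faithful halting computation.

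  Given a reset machine, we define a choice plant with $\Gamma=\Delta\cup\{c_0,c_1,\dots,c_d\}$ and $\Sigma_o=\Gamma\cup\{f,a,a'\}$, where $a$ and $a'$ are low-level.
  \begin{itemize}
    \item Every control state $q$ is a choice state whose options are the transitions $\tau=(q,op,q')$. From $(q,\tau)$, the event $\tau$ leads to a state $\langle q',i\rangle$ if $op=\ev{inc}_i$, and to $q'$ otherwise. The event $c_i$ is undefined at $(q,\tau)$ if $op=\ev{dec}_i$. All other events of $\Gamma$ lead from $(q,\tau)$ to $\top$.
    \item From $\langle q,i\rangle$, the event $a$ leads to $q$, and $a'$ leads to a state $\kappa_i$.
    \item For $i=1,\dots,d$, the state $\kappa_i$ is a choice state with options $\ev{keep}$ and $\ev{pay}$. From $(\kappa_i,\ev{keep})$, every $\tau\in\Delta$ whose operation is not $\ev{res}_i$ leads to $\kappa_i$. From $(\kappa_i,\ev{pay})$, the event $c_i$ leads to $\top$.
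  \end{itemize}
  For problem (a), the initial state is $q_0$, and the plant is divergence-free. For problem (b), the initial state is a new choice state $g$ with options $\ev{more}$ and $\ev{stop}$. From $(g,\ev{more})$, the event $a$ leads to $g$ and $a'$ leads to $\kappa_1$. From $(g,\ev{stop})$, the event $a$ leads to $q_0$. Both plants satisfy the observer property and LOC by Lemma~\ref{choice}, and MOC because $\Sigma_{hi}\subseteq\Sigma_o$. We show that $\Gamma^*$ is realizable if and only if the respective problem has a positive answer.

  If $S$ is safe, then Lemma~\ref{choice} and induction show that $E_S(u)$ is a singleton for every $u\in P(L(S/G))$. We call $u$ a \emph{token of $t$ at $x$} if $Q(u)=t$ and $E_S(u)=\{x\}$. A safe supervisor realizes $\Gamma^*$ if and only if every $t\in\Gamma^*$ has a token. We say that $t$ \emph{represents} a configuration $(q,v)$ if:
  \begin{itemize}
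    \item exactly one token of $t$ is at a control state, namely at $q$;
    \item at most $v_i$ tokens of $t$ are at $\kappa_i$, for every $i$;
    \item no token of $t$ is at $\top$.
  \end{itemize}

  Let $S$ realize $\Gamma^*$. Only tokens at control states and at $\top$ can be extended by $c_0$. In case (a), $\eps$ represents the initial configuration. In case (b), the string $c_0$ has a token, and so $S$ selects $\ev{more}$ at $\eps,a,\dots,a^{n-1}$ and $\ev{stop}$ at $a^n$, for some $n\ge0$. Then $\eps$ represents $(q_0,(n,0,\dots,0))$.

  Assume that $t$ represents $(q,v)$. Since $tc_0$ has a token, $S$ selects a transition $\tau=(q,op,q')$ at the token at $q$. This token gives rise to exactly one token of $t\tau$ at $q'$. A token at $\kappa_i$ gives rise to at most one token of $t\tau$, again at $\kappa_i$. The remaining tokens of $t$ cannot be extended by $\tau$. We distinguish three cases.
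  \begin{enumerate}
    \item If $op=\ev{inc}_i$, the token at $q$ also gives rise to one token at $\kappa_i$.
    \item If $op=\ev{res}_i$, no token at $\kappa_i$ can be extended by $\tau$.
    \item If $op=\ev{dec}_i$, the token at $q$ cannot be extended by $c_i$. Since $tc_i$ has a token, $S$ selects $\ev{pay}$ at some token of $t$ at $\kappa_i$. Hence $v_i\ge1$, and that token cannot be extended by $\tau$.
  \end{enumerate}
  In each case, $\tau$ is executable in $(q,v)$, and $t\tau$ represents the resulting configuration. By induction, we obtain an infinite run.

  Conversely, let $\tau_1\tau_2\cdots$ be an infinite run, and put $t_j=\tau_1\cdots\tau_j$. In case (b), the supervisor selects $\ev{more}$ $n$ times and then $\ev{stop}$. At the token of $t_j$ at a control state, it selects $\tau_{j+1}$. If $\tau_{j+1}$ decrements counter $i$, it selects $\ev{pay}$ at one token of $t_j$ at $\kappa_i$. At all other tokens of $t_j$ at $\kappa_1,\dots,\kappa_d$, it selects $\ev{keep}$. It enables no other controllable events, and so it is safe by Lemma~\ref{choice}. By induction, the number of tokens of $t_j$ at $\kappa_i$ equals the value of counter $i$ after $j$ steps, and hence a paying token exists whenever it is needed.

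  Every $t_j$ has a token. Every other string of $\Gamma^*$ has a prefix $t_je$ with $e\ne\tau_{j+1}$. This prefix has a token at $\top$: it comes from the paying token if $e=c_i$ and $\tau_{j+1}$ decrements counter $i$, and from the token at the control state otherwise. Thus $\Gamma^*$ is realized, which completes the proof of Theorem~\ref{second}.

  Finally, if the Minsky machine halts, the run can be chosen periodic, and the supervisor can be made finite-state. Number the tokens at each $\kappa_i$ consecutively, give a new token the next number, and let the token with the highest number pay. The supervisor then needs to store only the state of the current token, its number (at $g$, the number of events $a$ so far), and $j$ modulo the period. After a deviation from the run, it disables all controllable events. If the Minsky machine does not halt, there is no realizing supervisor at all. This proves the hardness in Corollary~\ref{mem}(3).

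\end{document}
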